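\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\LIM}{LIM}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\title{The Optimal Local Convergence Time of Decentralized TCP Algorithms with Heterogeneous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a decentralized TCP algorithm can converge near its equilibrium, in a fluid model with arbitrary topology and arbitrary round-trip times (RTTs). The answer depends on the static loop gain $\kappa$. This gain is proportional to the buffer size for small drop-tail buffers, and to the number of bottlenecks divided by the loss probability for intermediate buffers. Algorithms whose only state is the congestion window need at least $(2/\pi-o(1))\kappa$ RTTs. We allow any causal, time-invariant algorithm in which a source knows its own RTT, its loss history and the bound $\kappa$. We prove that, as $\kappa\to\infty$, the optimal worst-case time constant of the linearized network is $(1+o(1))\frac14\sqrt{e\kappa\ln\kappa}$ times its largest RTT. The lower bound needs only one link and two classes of flows, with unrestricted RTTs. The upper bound holds on every topology and leaves the equilibrium unchanged. If the algorithm must also be stable alongside all flows that obey the usual $\pi/2$ gain rule, the optimal time constant has order $\kappa^{0.7348\ldots}$. The exact exponent is $\pi/(\pi+2\arctan(2/\pi))$. All results are local.
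\end{abstract}

\begin{IEEEkeywords}
Congestion control, TCP, local stability, convergence time, heterogeneous delays, drop-tail, decentralized design
\end{IEEEkeywords}

\section{Introduction}
Fluid models have given congestion control a set of design rules that do not depend on the topology. The framework is due to Kelly, Maulloo and Tan \cite{KMT}. Johari and Tan \cite{JT} found a decentralized condition for local stability under equal delays, and Massouli\'e \cite{Mas} and Vinnicombe \cite{Vin} treated heterogeneous delays. Prabhakar and Raina \cite{PR} carried this analysis over to a generalized TCP, which adds $i(w)$ to its window for each acknowledgment and subtracts $d(w)$ for each loss. With small buffers of $B$ packets their rule is $i(w)<\pi/(2B)$. With intermediate buffers the bound on $i(w)$ shrinks with the loss probability and with the number of bottlenecks, and they point out that it is hard to meet. They leave open how to optimize the window rule, and how mixtures of TCP variants behave.

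Rules of this kind buy stability with speed \cite{Kelly}. If the static gain around the feedback loop is $\kappa$, a stable generalized TCP needs at least about $2\kappa/\pi$ RTTs to settle. For the Reno equilibrium with a window of 200 packets at one intermediate buffer, $\kappa$ is about $10^4$. We ask how much of this slowness is forced by delayed, decentralized feedback, and how much comes from the form of the window rule.

Richer source dynamics have been used before. Paganini et al.\ \cite{PWDL} reach a prescribed equilibrium through slow dynamics that are tuned with a bound on all the RTTs. Pates and Vinnicombe \cite{PV} give decentralized stability tests for general linear agents. In optimization, momentum reduces the convergence time from the condition number $\kappa$ to $\sqrt\kappa$ \cite{Polyak}, and Ghadimi et al.\ \cite{GSJ} apply this to synchronous congestion control. The optimality of $\sqrt\kappa$ can be derived from Tannenbaum's solution of the gain margin problem \cite{Tan,UPS,WCJG}. Momentum is sensitive to delay, however. A fixed gradient delay removes the acceleration of the heavy-ball method, and a delay of one step slows Nesterov's method to order $\kappa^{2/3}$ \cite{DREAM}. Compensating for a known one-step delay restores acceleration \cite{KAK}. These results concern a delay common to all coordinates. A TCP source knows only its own delay, and we are not aware of an optimal rate for that setting.

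We find this rate, with its leading constant, for the linearized fluid model. Time is measured in units of the largest RTT in the network, and the ratios between RTTs are unrestricted. No causal, time-invariant algorithm has a time constant below $(1-o(1))\frac14\sqrt{e\kappa\ln\kappa}$ on all single-link networks (Theorem \ref{thm:lower}). A source that simply averages its loss history with suitable weights achieves this order on every topology (Theorem \ref{thm:avg}), and a finite chain of filters achieves the constant (Theorem \ref{thm:sharp}). So momentum survives heterogeneous delays, at a cost of order $\sqrt{\ln\kappa}$. Backward compatibility costs much more. The fastest algorithm that is stable alongside every flow obeying the rule of \cite{PR} has a time constant of order $\kappa^{0.7348\ldots}$ (Theorem \ref{thm:mix}).

Several of our tools have earlier sources. Our network criterion extends the half-plane argument of \cite{Vin} off the imaginary axis. The conformal map in Lemma \ref{lem:schwarz} is the one used for gain margins \cite{Tan}. Loop shapes of constant phase go back to Bode \cite{Bode}, and setting the rate from an averaged loss probability is the idea of equation-based congestion control \cite{TFRC}. Bessel functions are known extremals for band-limited problems with power weights \cite{HV}, and the ratio that we use is the impedance of a tapered string \cite{DM}.

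Section II sets out the models. Section III proves the lower bound on a single link, and Section IV gives matching algorithms for arbitrary networks. Section V treats coexistence with existing TCP variants. Section VI draws design guidelines for the two buffer regimes, and Section VII concludes.

\section{Models}
We write $\ii$ for the imaginary unit and $\C_a$ for the half-plane $\Re s>a$. A star marks an equilibrium value.

\subsection{Network}
We use the network model of \cite{PR}, with finitely many sources and links. Source $j$ has route $R_j$, RTT $T_j>0$, window $w_j$ and rate $x_j=w_j/T_j$. Its forward delay to link $l$ is $T_{jl}\in[0,T_j]$. Link loads and route loss probabilities are
\begin{equation}\label{eq:net}
y_l(t)=\sum_{j:\,l\in R_j}x_j(t-T_{jl}),\qquad
q_j(t)=1-\prod_{l\in R_j}\Bigl(1-p_l\bigl(y_l(t-T_j+T_{jl})\bigr)\Bigr).
\end{equation}
We fix an equilibrium with $0<q_j^*<1$, near which each $p_l$ is smooth and nondecreasing. Put
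\[
\mu_l=\frac{p_l'(y_l^*)}{1-p_l^*},\qquad b_j=\frac{1-q_j^*}{q_j^*}\sum_{l\in R_j}\mu_ly_l^* ,
\]
and assume $b_j>0$. This is the relative increase of $q_j$ per unit relative increase of all loads.

For small drop-tail buffers, $p_l=(y_l/C_l)^{B_l}$ \cite{RW}. If all $B_l\le B$ then $b_j\le B$, because $(1-q_j^*)\sum_l p_l^*/(1-p_l^*)$ is the probability that exactly one link drops a packet. For intermediate buffers, $p_l=(1-C_l/y_l)^+$. Then $b_j=N_j(1-q_j^*)/q_j^*$, where $N_j$ is the number of bottlenecks on the route.

\subsection{Sources}
In equilibrium a source follows a smooth response function $w_j=W_j(q_j)$, with elasticity $\varepsilon_j=-q_j^*W_j'(q_j^*)/W_j(q_j^*)>0$. The response functions determine the bandwidth allocation, and we take them as given. We are free to design the dynamics. Let $u_j$ and $v_j$ be the relative perturbations of $w_j$ and $q_j$. We allow any algorithm whose linearization has the form
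\begin{equation}\label{eq:src}
u_j(s)=-\varepsilon_jH_j(s)v_j(s),\qquad H_j(0)=1 .
\end{equation}
Here $H_j$ is meromorphic on a half-plane containing the origin, real on the real axis, and bounded on some right half-plane. The last property expresses causality. The algorithm is \emph{decentralized}: $H_j$ may depend on $T_j$, $W_j$, $q_j^*$ and bounds on the loop gain, but not on the other flows.

The \emph{static loop gain} of source $j$ is $\varepsilon_jb_j$. The source is given a bound $\kappa_j\ge\varepsilon_jb_j$, and we set
\[
L_j(s)=\kappa_je^{-sT_j}H_j(s).
\]
The generalized TCP of \cite{PR} is
\begin{equation}\label{eq:gtcp}
T_j\dot w_j(t)=w_j(t-T_j)\bigl[i_j(w_j(t))(1-q_j(t))-d_j(w_j(t))q_j(t)\bigr].
\end{equation}
It linearizes to $T_j\dot u_j=-a_ju_j-i_j^*v_j$, where $a_j=w_j^*(q_j^*d_j'-(1-q_j^*)i_j')$ is assumed positive. With $\kappa_j=\varepsilon_jb_j$ this gives
\begin{equation}\label{eq:legacy}
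H_j(s)=\frac{a_j}{a_j+sT_j},\qquad L_j(s)=\frac{k_je^{-sT_j}}{a_j+sT_j},\qquad k_j=b_ji_j^*=\kappa_ja_j .
\end{equation}
In both buffer regimes, the rule of \cite{PR} is designed to ensure $k_j<\pi/2$.

\subsection{Response time}
Add a disturbance $n_j$ to each $v_j$ in \eqref{eq:src}. The network has \emph{decay rate} $\rho>0$ if the closed-loop transfer matrix from $n$ to $u$ continues analytically to $\C_{-\rho}$. This is necessary for the effect of every short disturbance to die out like $e^{-\rho t}$. The network is \emph{locally stable} if it has some positive decay rate. An algorithm has \emph{response time} $\tau$ on a family of networks if each of them has decay rate $1/(\tau\max_jT_j)$.

\section{Topology 1: A Single Bottleneck Link}
Fix a buffer regime, a loss probability $q$ and a response function. These determine $b$, $\varepsilon$ and $\kappa=\varepsilon b$, all of which the sources may know. An algorithm assigns a transfer function $H_T$ to each RTT $T$. Put $G_T(s)=1+\kappa e^{-sT}H_T(s)$.

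A \emph{test network} is one link shared by two classes of flows, with RTTs $T$ and $T'$, possibly equal. Each class has at least two flows. Forward delays are zero, and the capacity is chosen so that the equilibrium loss is $q$.

Let $Y$ be the relative perturbation of the load, so that $v_j=be^{-sT_j}Y$. Opposite disturbances on two flows of the first class leave $Y=0$ and give $u_j=-\varepsilon H_Tn_j$. The disturbances $n_j=be^{-sT_j}n$ give
\begin{equation}\label{eq:two}
Y+n=\frac{n}{\vartheta G_T+(1-\vartheta)G_{T'}},
\end{equation}
where $\vartheta$ is the share of the traffic in the first class. As the class sizes vary, $\vartheta$ runs through a dense subset of $(0,1)$.

\subsection{Generalized TCP}
Take $T=T'$ and the algorithm \eqref{eq:legacy}. The pole of $H_T$ forces $\tau\ge1/a$. For $\kappa>1$, the roots of $sT+a+\kappa ae^{-sT}$ lie in the open left half-plane exactly when $a\sqrt{\kappa^2-1}<\arccos(-1/\kappa)$ \cite{Hayes}. Hence every generalized TCP has
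\begin{equation}\label{eq:slow}
\tau>\frac{\sqrt{\kappa^2-1}}{\arccos(-1/\kappa)}\sim\frac2\pi\kappa .
\end{equation}

\subsection{Constraints on an arbitrary algorithm}
We first record a Schwarz lemma for delays.

\begin{lemma}\label{lem:schwarz}
Let $f$ be analytic on $\C_0$, with $|\Im f|\le\pi$ and $f(x)=O(e^{-Tx})$ as $x\to+\infty$. Then, for $x=\Re s>0$,
\[
|f(s)|\le4\artanh e^{-Tx},\qquad |e^{f(s)}-1|\le\sinh^{-2}(Tx/2).
\]
\end{lemma}
\begin{IEEEproof}
The function $\psi=\tanh(f/4)$ satisfies $|\psi|\le1$. The product $\psi(s)e^{Ts}$ has exponential type, is bounded on the positive axis, and has boundary values of modulus at most one. Apply the Phragm\'en--Lindel\"of principle in each quadrant and then in the half-plane. This gives $|\psi(s)|\le e^{-Tx}$. Finally, $f=4\artanh\psi$ and $e^f-1=4\psi/(1-\psi)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:phase}
Let $r\ge0$. Suppose that the closed-loop transfer matrix of every test network is analytic on $\C_{-r/\max(T,T')}$. Then:
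\begin{enumerate}
\item $H_T$ is analytic on $\C_{-r/T}$, and there $G_T=e^{f_T}$ with $f_T$ analytic and real on the real axis.
\item $|\Im(f_T-f_{T'})|<\pi$ on $\C_{-r/\max(T,T')}$.
\item $f_T$ satisfies the hypotheses of Lemma \ref{lem:schwarz} with delay $T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $T=T'$. The two kinds of disturbance above show that $H_T$ is analytic and $G_T$ has no zeros. Since $G_T$ is real on the real axis and tends to one at $+\infty$, part 1 follows. By causality, $f_T(s)=O(e^{-T\Re s})$ on some right half-plane.

By \eqref{eq:two}, the ratio $G_T/G_{T'}$ omits a dense subset of the negative axis. By the open mapping theorem it omits the whole negative axis. Its principal logarithm agrees with $f_T-f_{T'}$ on the real axis, and hence everywhere. This proves part 2.

For $T'>T$, Lemma \ref{lem:schwarz} gives $|f_T-f_{T'}|\le4\artanh e^{-T\Re s}$ on $\C_0$. So $f_{T'}$ converges locally uniformly as $T'\to\infty$, and its limit $f_\infty$ obeys the same bound. Thus $f_\infty$ is bounded on a right half-plane, and $f_\infty(x)=O(e^{-Tx})$ for every $T$. Lemma \ref{lem:schwarz}, applied to a small multiple of a translate of $f_\infty$, shows that $f_\infty=0$. Letting $T'\to\infty$ in part 2 gives part 3.
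\end{IEEEproof}

The algorithm may behave differently at each RTT. We remove this freedom by averaging over all scales.

\begin{lemma}\label{lem:avg}
Suppose that the algorithm has response time $\tau$ on the test networks, and let $r=1/\tau$. There is an analytic function $F$ on $\C_{-r}$, real on the real axis, such that
\begin{align}
\ln(1+\kappa)&\le F(\sigma)+2\ln(1+\sigma\tau) &&(\sigma>0),\label{eq:low}\\
|F(z)|&\le4\artanh e^{-\Re z} &&(\Re z>0),\label{eq:delay}
\end{align}
and $F(z)=O(e^{-\Re z})$ on $\Re z\ge0$. Moreover, $\varphi(\omega)=\Im F(\ii\omega)$ satisfies, for all $\omega,\omega'>0$,
\begin{equation}\label{eq:osc}
|\varphi(\omega)-\varphi(\omega')|\le\pi,\qquad \varphi(\omega)\ge\inf_{T,\,\omega''>0}\Im f_T(\ii\omega'').
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\LIM$ be a Banach limit on the bounded functions of $T\in[1,\infty)$ \cite{Banach}. This is a positive linear functional that extends the limit at infinity and is invariant under $T\mapsto cT$ for $c\ge1$. Define
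\[
F(z)=\LIM_T f_T(z/T).
\]
By the Schwarz--Pick lemma, an analytic $h$ on $\C_{-r}$ with $|\Im h|\le\pi$ obeys
\begin{equation}\label{eq:pick}
|h'(z)|\le 2/(\Re z+r).
\end{equation}
This applies to $h(z)=f_T(z/T)-f_1(z/T)$, which vanishes at zero. Also $f_1(z/T)\to\ln(1+\kappa)$ locally uniformly. So the functions $f_T(z/T)$, $T\ge1$, are locally uniformly bounded on $\C_{-r}$. It follows that $F$ is well defined and analytic, with $F(0)=\ln(1+\kappa)$ and $|\Im F|\le\pi$.

Integrating \eqref{eq:pick} for $F$ along $[0,\sigma]$ gives \eqref{eq:low}. Part 3 of Lemma \ref{lem:phase} gives \eqref{eq:delay}. Together, \eqref{eq:delay} and \eqref{eq:pick} give the bound up to the imaginary axis.

Let $\omega'=c\omega$ with $c\ge1$. Invariance gives $F(\ii\omega')=\LIM_Tf_{cT}(\ii\omega/T)$. By part 2 of Lemma \ref{lem:phase}, the imaginary parts of $f_{cT}(\ii\omega/T)$ and $f_T(\ii\omega/T)$ differ by less than $\pi$. This is the first inequality in \eqref{eq:osc}. The second follows from positivity.
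\end{IEEEproof}

\subsection{The lower bound}
\begin{theorem}\label{thm:lower}
If an algorithm has response time $\tau$ on the test networks, then for every $0<\sigma<1$,
\begin{equation}\label{eq:lower}
1+\kappa\le(1+\sigma\tau)^2\Bigl(1+\frac{8}{e\sigma^2\ln(1/\sigma)}\Bigr).
\end{equation}
In particular, $\tau\ge(1-o(1))\frac14\sqrt{e\kappa\ln\kappa}$ as $\kappa\to\infty$, uniformly over algorithms.
\end{theorem}
\begin{IEEEproof}
Let $P(z)=(4I_1(z/2)/z)^2$, where $I_\nu$, $K_\nu$ and $J_\nu$ are the usual Bessel functions. We use the following standard facts \cite{Watson}. The function $P$ is entire, $P(\sigma)\ge1$, and $P(z)=O(e^{\Re z}|z|^{-3})$ on $\Re z\ge0$. On the imaginary axis, $P(\ii\omega)=(4J_1(\omega/2)/\omega)^2$ lies in $[0,1]$ and is at least $1-\omega^2/16$. Since $\int_0^\infty J_1(x)^2\,dx/x=1/2$, we have $\int_0^\infty\omega P(\ii\omega)\,d\omega=8$.

The decay of $F$ cancels the growth of $P$, so $FP=O(|z|^{-3})$ on $\Re z\ge0$. Integrate $FP$ around this half-plane against $z$ and against $2z/(z^2-\sigma^2)$. We obtain
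\begin{equation}\label{eq:cauchy}
\int_0^\infty\omega\varphi(\omega)P(\ii\omega)\,d\omega=0,\qquad
F(\sigma)P(\sigma)=-\frac2\pi\int_0^\infty\frac{\omega\varphi(\omega)P(\ii\omega)}{\omega^2+\sigma^2}\,d\omega .
\end{equation}
Put $\pi\delta=\sup_{\omega>0}\varphi(\omega)$, which is nonnegative because $\varphi(0)=0$. Let $m(\omega)=(\pi\delta-\varphi(\omega))P(\ii\omega)$. By \eqref{eq:osc}, $0\le m\le\pi$. By \eqref{eq:cauchy}, $\int_0^\infty\omega m\,d\omega=8\pi\delta$.

Under these two constraints, the integral of $\omega m$ against a decreasing weight is largest when $m=\pi$ on $[0,4\sqrt\delta]$ and $m=0$ elsewhere. Therefore
\[
\frac2\pi\int_0^\infty\frac{\omega m(\omega)}{\omega^2+\sigma^2}\,d\omega\le\ln\Bigl(1+\frac{16\delta}{\sigma^2}\Bigr).
\]
We also have
\[
\int_0^\infty\frac{\omega P(\ii\omega)}{\omega^2+\sigma^2}\,d\omega\ge\int_0^4\frac{\omega(1-\omega^2/16)}{\omega^2+\sigma^2}\,d\omega\ge\ln\frac4\sigma-\frac12\ge\ln\frac1\sigma .
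\]
Substitute both bounds in \eqref{eq:cauchy}, and use $\delta\sigma^{2\delta}\le1/(2e\ln(1/\sigma))$:
\[
F(\sigma)P(\sigma)\le\ln\Bigl(\sigma^{2\delta}+\frac{16\delta\sigma^{2\delta}}{\sigma^2}\Bigr)\le\ln\Bigl(1+\frac{8}{e\sigma^2\ln(1/\sigma)}\Bigr).
\]
The right side is positive and $P(\sigma)\ge1$, so it also bounds $F(\sigma)$. Now \eqref{eq:low} gives \eqref{eq:lower}.

The choice $\sigma=1/2$ shows that $\ln\tau\ge(\frac12-o(1))\ln\kappa$. The choice $\sigma=(\ln\tau)/\tau$ gives $\kappa\le(8+o(1))\tau^2/(e\ln\tau)$. These two estimates give the last claim.
\end{IEEEproof}

The proof shows where the logarithm comes from. A $\sqrt\kappa$ rate needs a phase lag close to $\pi$ at low frequencies, and the delay then forces some phase lead $\pi\delta$ at higher frequencies. Another flow, with a suitable RTT, exhibits this lead at the very frequency where the first flow lags. So the lag is limited to $\pi(1-\delta)$, and the best compromise is $\delta\approx1/\ln\kappa$.

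\section{Topology 2: An Arbitrary Number of Bottleneck Links}

\subsection{A decentralized condition for a given decay rate}
Let $\eta_l$ be $\sqrt{\mu_l}$ times the perturbation of $y_l$. Without disturbances, linearizing \eqref{eq:net} and using \eqref{eq:src} gives $\Delta(s)\eta=0$, where
\[
\Delta(s)=I+\sum_jL_j(s)\,\alpha_j(s)\alpha_j(-s)^{T}.
\]
The vector $\alpha_j(s)$ has entry $\alpha_{jl}e^{-sT_{jl}}$ for $l\in R_j$ and zero otherwise, with
\[
\alpha_{jl}=\Bigl(\frac{\varepsilon_j(1-q_j^*)x_j^*\mu_l}{\kappa_jq_j^*}\Bigr)^{1/2}.
\]
The closed-loop transfer matrix is analytic wherever the $H_j$ are analytic and $\det\Delta\ne0$. The matrix $\alpha_j(s)\alpha_j(-s)^T$ is Hermitian on the imaginary axis, but in general not to its left. The last term in the next condition pays for this.

\begin{lemma}\label{lem:net}
Let $\rho\ge0$. Suppose that each $H_j$ is analytic on a neighborhood of $\Re s\ge-\rho$ and tends to zero at infinity in this half-plane. Suppose that for each $\omega\ge0$ there are a real $\theta$ and $0<\xi\le\frac12\cos\theta$ such that, at $s=-\rho+\ii\omega$,
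\begin{equation}\label{eq:crit}
\Re\bigl[e^{\ii\theta}(1+L_j(s))\bigr]\ge2\xi+\frac{\sinh^2(\rho T_j)\,|L_j(s)|^2}{\xi}\qquad\text{for all }j .
\end{equation}
Then $\det\Delta$ has no zeros in $\Re s\ge-\rho$.
\end{lemma}
\begin{IEEEproof}
Fix a complex vector $\eta$ and let $m_j=\sum_{l\in R_j}\alpha_{jl}|\eta_l|$. We have $\sum_{l\in R_j}\alpha_{jl}^2y_l^*=x_j^*\varepsilon_jb_j/\kappa_j\le x_j^*$. So the Cauchy--Schwarz inequality gives
\[
\sum_jm_j^2\le\sum_jx_j^*\sum_{l\in R_j}\frac{|\eta_l|^2}{y_l^*}\le\|\eta\|^2 .
\]
At $s=-\rho+\ii\omega$, let $V_j=\alpha_j(-s)^T\eta$. Then $|V_j|\le m_j$ and $|\bar\eta^T\alpha_j(s)-\bar V_j|\le2\sinh(\rho T_j)m_j$. Also,
\[
2\sinh(\rho T_j)|L_j||V_j|m_j\le\xi m_j^2+\sinh^2(\rho T_j)|L_j|^2|V_j|^2/\xi .
\]
With \eqref{eq:crit}, these bounds give
\begin{equation}\label{eq:coerce}
\Re\bigl[e^{\ii\theta}\bar\eta^T\Delta(s)\eta\bigr]\ge(\cos\theta-\xi)\|\eta\|^2-(\cos\theta-2\xi)\sum_j|V_j|^2\ge\xi\|\eta\|^2 .
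\end{equation}
Hence $(1-t)I+t\Delta(s)$ is invertible on the line $\Re s=-\rho$ for all $t\in[0,1]$. Negative $\omega$ is covered by conjugation. Every delay $T_j+T_{jl}-T_{jl'}$ in $\Delta$ is nonnegative, so $\Delta(s)\to I$ at infinity in the half-plane. By the argument principle, the number of zeros of the determinant there is the same at $t=1$ as at $t=0$.
\end{IEEEproof}

\subsection{Averaging the loss history}
Fix a common parameter $0<\delta\le1/3$, and let $\nu=1-\delta$. Source $j$ sets its window from a weighted average of its past losses:
\begin{equation}\label{eq:avgalg}
w_j(t)=W_j\Bigl(\int_0^\infty h_j(t')\,q_j(t-t'T_j)\,dt'\Bigr),\qquad
h_j(t')\propto(1+t')^{2\nu-1}e^{-2t'/\tau_j}.
\end{equation}
Here $h_j$ is a probability density, so the equilibrium is that of the given response functions.

\begin{theorem}\label{thm:avg}
Let $\kappa_j\ge\max(1,\varepsilon_jb_j)$ and $\tau_j=2(1+3\kappa_j/\delta)^{1/(2\nu)}$. Every network whose sources use \eqref{eq:avgalg} has decay rate $\rho=\min_j1/(\tau_jT_j)$. If all $\kappa_j\le\kappa$, with $\kappa\ge e^3$ and $\delta=1/\ln\kappa$, then $\tau_j=O(\sqrt{\kappa_j\ln\kappa})$.
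\end{theorem}
\begin{IEEEproof}
Put $z_j=sT_j+2/\tau_j$. For a constant $g_j>0$ and $\Re z_j>0$,
\begin{equation}\label{eq:gamma}
L_j(s)=\frac{g_j}{\Gamma(2\nu)}\int_1^\infty t^{2\nu-1}e^{-z_jt}\,dt=g_j\bigl(z_j^{-2\nu}-E_j\bigr),\qquad|E_j|\le1,
\end{equation}
where $E_j$ is the missing integral over $[0,1]$. The function $H_j$ is analytic for $\Re z_j>0$, and tends to zero at infinity in every smaller closed half-plane. Since $L_j(0)=\kappa_j$, the choice of $\tau_j$ gives $g_j\le\delta/3\le1/9$.

At $s=-\rho+\ii\omega$ with $\omega\ge0$, take $\phi=\arg(\rho+\ii\omega)$, $\theta=\nu\phi$ and $\xi=\frac14\cos\theta$. Then $\cos\theta\ge\sin(\pi\delta/2)\ge\delta$. The real part of $z_j/T_j$ is at least $\rho$. Hence
\[
0\le\arg z_j\le\phi,\qquad |z_j|\ge\rho T_j/\cos\phi\ge\rho T_j/\cos\theta .
\]
Let $A=g_j|z_j|^{-2\nu}$. The argument of $e^{\ii\theta}z_j^{-2\nu}$ lies in $[-\theta,\theta]$, and $g_j\le\frac13\cos\theta$. So
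\[
\Re\bigl[e^{\ii\theta}(1+L_j)\bigr]\ge(\tfrac23+A)\cos\theta .
\]
Next, $(\rho T_j)^2\le\delta/12\le1/36$. This gives $\sinh^2(\rho T_j)\le1.01(\rho T_j)^2$ and
\[
(\rho T_j)^2A\le g_j\cos^2\theta\,\Bigl(\frac{\rho T_j}{\cos\theta}\Bigr)^{2\delta}\le g_j(12\delta)^{-\delta}\cos^2\theta\le1.04\,g_j\cos^2\theta .
\]
Therefore
\[
\frac{\sinh^2(\rho T_j)|L_j|^2}{\xi}\le\frac{8\sinh^2(\rho T_j)(A^2+g_j^2)}{\cos\theta}\le(A+\tfrac16)\cos\theta .
\]
Thus \eqref{eq:crit} holds, and Lemma \ref{lem:net} applies. The last claim holds because $(1+3\kappa\ln\kappa)^{1/\ln\kappa}$ is bounded.
\end{IEEEproof}

By \eqref{eq:coerce}, this algorithm also has $\|\Delta(s)^{-1}\|\le4/\delta$ on the line $\Re s=-\rho$. The margin is thus uniform over topologies and delays.

\subsection{Attaining the optimal constant}
We now let each source keep a chain of moving averages, and combine the windows that they suggest:
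\begin{equation}\label{eq:chain}
T_j\dot q_{j,m}=q_{j,m-1}-q_{j,m}\quad(1\le m\le M_j),\qquad q_{j,0}=q_j,\qquad
w_j=\prod_{m=1}^{M_j}W_j(q_{j,m})^{c_{jm}} .
\end{equation}
The real coefficients $c_{jm}$ sum to one, so the equilibrium is again unchanged. The linearization has $H_j(s)=\sum_mc_{jm}(1+sT_j)^{-m}$. The coefficients will approximate a loop shape built from $I_{-\nu}(z/2)/I_\nu(z/2)$. Its properties are proved in the Appendix.

\begin{lemma}\label{lem:bessel}
Fix $0<\gamma<1$. For each $\nu=1-\delta\in[\frac12,1)$ there is an analytic function $\Lambda_\nu$ on $\C_0$, positive on the positive axis, with the following properties.
\begin{enumerate}
\item If $0\le\arg z<\pi/2$, then $1+\Lambda_\nu(z)$ is nonzero, with argument in $[-2\nu\arg z,\,2\delta\arg z]$.
\item $|\Lambda_\nu(z)|\le C_\gamma e^{-\Re z}|z|^{-3}$, where $C_\gamma$ depends only on $\gamma$.
\item $\sup_{z\in\C_0}|z^2\Lambda_\nu(z)|\to0$ as $\delta\to0$.
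\item $\Lambda_\nu(x)\ge(16-o(1))\,\delta\,((1+\gamma)x)^{-2\nu}$ as $\delta$ and $x>0$ both tend to zero.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:sharp}
For every $\lambda>0$ there is a $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\max(1,\varepsilon_jb_j)\le\kappa_j\le\kappa$, and put
\[
\tau_j=\frac{1+\lambda}{4}\sqrt{e\kappa_j\ln\kappa}.
\]
There are $M_j$ and $c_{jm}$, depending only on $\lambda$, $\kappa$ and $\kappa_j$, such that every network whose sources use \eqref{eq:chain} has decay rate $\rho=\min_j1/(\tau_jT_j)$. The equilibrium of the nonlinear model is locally exponentially stable at this rate.
\end{theorem}
\begin{IEEEproof}
Choose $\gamma$ with $(1+\lambda)^2(1-\gamma)>(1+\gamma)^4$. Put $\delta=1/\ln\kappa$ and $\nu=1-\delta$. The target loop is
\[
L_j^0(s)=g_j\Lambda_\nu(z_j),\qquad z_j=sT_j+\frac{1+\gamma}{\tau_j},\qquad g_j=\frac{\kappa_j}{\Lambda_\nu((1+\gamma)/\tau_j)} .
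\]
As $\kappa\to\infty$ we have $\tau_j\to\infty$ and $\tau_j^{2\delta}\le e+o(1)$, uniformly in $\kappa_j$. Also $16\delta\tau_j^2=(1+\lambda)^2e\kappa_j$. By parts 3 and 4 of Lemma \ref{lem:bessel}, for large $\kappa$,
\[
g_j\le1-\gamma,\qquad\tau_j\ge2,\qquad\sup_{\C_0}|z^2\Lambda_\nu(z)|\le\gamma^4/64 .
\]

The map $\zeta=1/(1+sT_j)$ takes the half-plane $\Re s\ge-1/(\tau_jT_j)$, with infinity, onto a closed disc. As a function of $\zeta$, the quantity $e^{sT_j}L_j^0(s)/\kappa_j$ does not depend on $T_j$. By part 2 it is analytic inside the disc and continuous on the closed disc. It is real for real $\zeta$, vanishes at $\zeta=0$, and equals one at $\zeta=1$. So it is a uniform limit of real polynomials with these two values. We may therefore choose the $c_{jm}$ so that
\begin{equation}\label{eq:approx}
|L_j(s)-L_j^0(s)|\le\tfrac{\gamma}{8}\sin\pi\nu\qquad\text{for }\Re s\ge-1/(\tau_jT_j).
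\end{equation}

At $s=-\rho+\ii\omega$ with $\omega\ge0$, take $\phi=\arg(\gamma\rho+\ii\omega)$, $\theta=(2\nu-1)\phi$ and $\xi=\frac\gamma8\cos\theta$. Then $\cos\theta\ge\max(\cos\phi,\sin\pi\nu)$, so the error in \eqref{eq:approx} is at most $\xi$. As before, $0\le\arg z_j\le\phi$ and $|z_j|\ge\gamma\rho T_j/\cos\phi$.

By part 1, the argument of $e^{\ii\theta}(1+\Lambda_\nu(z_j))$ lies in $[-\phi,\phi]$. Write $1+L_j^0=(1-g_j)+g_j(1+\Lambda_\nu)$, and note that $|L_j^0|\le1+g_j|1+\Lambda_\nu|$. We get
\[
\Re\bigl[e^{\ii\theta}(1+L_j)\bigr]\ge\gamma\cos\theta+g_j|1+\Lambda_\nu|\cos\phi-\xi\ge3\xi+\tfrac\gamma2|L_j^0|\cos\phi .
\]
On the other side, $\sinh^2(\rho T_j)\le2(\rho T_j)^2\le\frac12$ and $(\rho T_j)^2|L_j^0|\le\gamma^2\cos^2\phi/64$. Hence
\[
\frac{\sinh^2(\rho T_j)|L_j|^2}{\xi}\le\frac{2\sinh^2(\rho T_j)(|L_j^0|^2+\xi^2)}{\xi}\le\tfrac\gamma2|L_j^0|\cos\phi+\xi .
\]
So \eqref{eq:crit} holds, and Lemma \ref{lem:net} gives the decay rate.

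The nonlinear model is a smooth retarded equation with finitely many delays. Each of its characteristic roots is a zero of $\det\Delta$ or one of the numbers $-1/T_j$. All of them have real part below $-\rho$, so the last claim follows from the principle of linearized stability \cite{HL}.
\end{IEEEproof}

Take $\kappa_j=\kappa$ for all $j$. Theorems \ref{thm:lower} and \ref{thm:sharp} then show that the optimal response time, over all networks with static loop gains at most $\kappa$, is
\begin{equation}\label{eq:main}
(1+o(1))\,\tfrac14\sqrt{e\kappa\ln\kappa}.
\end{equation}
To leading order, no topology is harder than a single link.

\section{Impact of Multiple TCP Variants on Speed}
A new algorithm has to share links with existing ones. Fix $0<k\le\pi/2$. Call a flow \emph{$k$-compliant} if it runs a generalized TCP \eqref{eq:gtcp} with $a_j>0$ and $k_j<k$. Every such pair $(k_j,a_j)$ occurs in the family $i=\alpha w^{-m}$, $d=\beta w^n$, with $m,n>0$, that is recommended in \cite{PR}. Indeed, this family has $a_j=(m+n)(1-q_j^*)i_j^*$.

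The function $\cos\omega+\omega\sin\omega$ decreases from $\pi/2$ to $-1$ on $[\pi/2,\pi]$. Let $\omega_k$ be the point where it equals $k$, and put
\[
\theta_k=\omega_k-\arctan\omega_k,\qquad\nu_k=\frac12+\frac{\theta_k}{\pi}.
\]
Then $\cos\theta_k=k/\sqrt{1+\omega_k^2}>0$ and $\theta_k\ge\theta_{\pi/2}=\arctan(2/\pi)>\pi/6$. So $2/3<\nu_k<1$.

The line $\omega\cos\theta_k$ is tangent to the curve $k\sin(\omega-\theta_k)$ at $\omega_k$. The curve is negative on $[0,\theta_k)$, concave on $[\theta_k,\theta_k+\pi]$, and never exceeds its maximum on that arc. Hence
\begin{equation}\label{eq:tangent}
k\sin(\omega-\theta_k)\le\omega\cos\theta_k\qquad(\omega\ge0).
\end{equation}
For $a,\omega>0$ and $\chi=\arctan(a/\omega)$, we have
\[
\Re\frac{e^{\ii\theta_k}e^{-\ii\omega}}{a+\ii\omega}=\frac{\cos\chi\,\sin(\theta_k+\chi-\omega)}{\omega}.
\]
This is nonnegative if $\omega\le\chi$. If $\omega>\chi$, then \eqref{eq:tangent} at $\omega-\chi$ shows that it is at least $-(\cos\theta_k)/k$. So every $k$-compliant flow satisfies
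\begin{equation}\label{eq:half}
\Re\bigl[e^{\ii\theta_k}(1+L_j(\ii\omega))\bigr]\ge(1-k_j/k)\cos\theta_k>0\qquad(\omega\ge0).
\end{equation}
For $k=\pi/2$ this is the half-plane used in \cite{Vin}. We show that the angle of this half-plane fixes the speed of every compatible algorithm.

\begin{theorem}\label{thm:mix}
Let $0<k\le\pi/2$.
\begin{enumerate}
\item Suppose that an algorithm has response time $\tau\ge1$ on the test networks. Suppose also that a test network is locally stable whenever its second class is replaced by any class of $k$-compliant flows, with the equilibrium loss kept at $q$. Then $1+\kappa\le19\,\tau^{2\nu_k}$.
\item Take the algorithm of Theorem \ref{thm:avg} with $\delta=1-\nu_k$. Every network that carries any mixture of its flows and $k$-compliant flows is locally stable. On networks that carry only its flows, with all $\kappa_j\le\kappa$, its response time is at most $2(1+3\kappa/\delta)^{1/(2\nu_k)}$.
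\end{enumerate}
For fixed $k$, the optimal response time of a compatible algorithm is therefore $\Theta(\kappa^{1/(2\nu_k)})$. For $k=\pi/2$ the exponent is
\[
\frac{\pi}{\pi+2\arctan(2/\pi)}=0.7348\ldots
\]
\end{theorem}
\begin{IEEEproof}
We start with part 2. Since $\theta_k=\pi\nu_k-\pi/2$, we have $\Re[e^{\ii\theta_k}z^{-2\nu_k}]\ge0$ for $0\le\arg z\le\pi/2$. By \eqref{eq:gamma}, each new flow satisfies
\[
\Re\bigl[e^{\ii\theta_k}(1+L_j(\ii\omega))\bigr]\ge\cos\theta_k-g_j\ge\sin\pi\delta-\delta/3>0\qquad(\omega\ge0).
\]
Together with \eqref{eq:half}, this gives \eqref{eq:crit} for $\rho=0$, $\theta=\theta_k$ and a small $\xi$. So $\det\Delta$ has no zeros in $\Re s\ge0$. It is analytic and tends to one at infinity in a slightly larger half-plane, so the network has a positive decay rate. The response time is given by Theorem \ref{thm:avg}.

In part 1 we may assume $k<\pi/2$, because the bound is continuous in $k$. Let the compliant class have RTT $T_0$, gain $k'<k$ and parameter $a$, and put
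\[
G_0(s)=1+\frac{k'e^{-sT_0}}{a+sT_0}.
\]
By part 2, applied to one such flow on one link, $G_0$ has no zeros in $\Re s\ge0$. By \eqref{eq:half}, its continuous argument on the positive imaginary axis is the principal one. Equation \eqref{eq:two} holds with $G_0$ in place of $G_{T'}$. As in Lemma \ref{lem:phase}, $G_T/G_0$ omits the negative axis on $\C_0$. By continuity,
\[
\Im f_T(\ii\omega)\ge\arg G_0(\ii\omega)-\pi\qquad(\omega>0).
\]
Choose $T_0=\omega_k/\omega$, and let $a\to0$ and $k'\to k$. Then $G_0(\ii\omega)\to1+ke^{-\ii\omega_k}/(\ii\omega_k)$. By tangency this point lies on the line $\Re[e^{\ii\theta_k}z]=0$. Its imaginary part $-k\cos\omega_k/\omega_k$ is positive, so its argument is $\pi/2-\theta_k$. Hence $\Im f_T(\ii\omega)\ge-\pi\nu_k$ for all $T,\omega>0$. By \eqref{eq:osc}, $\varphi\ge-\pi\nu_k$.

Put $\sigma=1/\tau\le1$. Integrate the bounded function $F$ against $2z/(z^2-\sigma^2)-2z/(z^2-1)$ around the right half-plane:
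\[
F(\sigma)-F(1)=-\frac2\pi\int_0^\infty\varphi(\omega)\Bigl(\frac{\omega}{\omega^2+\sigma^2}-\frac{\omega}{\omega^2+1}\Bigr)d\omega\le2\nu_k\ln\tau .
\]
Now \eqref{eq:low} and \eqref{eq:delay} give $1+\kappa\le4\coth^2(\frac12)\,\tau^{2\nu_k}\le19\,\tau^{2\nu_k}$.
\end{IEEEproof}

In particular, stability on all networks is not preserved under mixing. For large $\kappa$, take Theorem \ref{thm:avg} with $\delta=1/\ln\kappa$. This algorithm is stable on every network within its gain bound, and compliant flows are stable on every network. Yet by part 1, some single link that carries both kinds of flow is not locally stable.

\section{Design Guidelines}
Table \ref{tab} collects the results. We now read them in the two buffer regimes.

\begin{table}[h]
\centering
\caption{Response time of the linearized network, in units of the largest RTT, as $\kappa\to\infty$}\label{tab}
\renewcommand{\arraystretch}{1.6}
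\begin{tabular}{|l|l|l|}
\hline
Class of algorithms & Best response time & Result\\
\hline
Generalized TCP & at least $(2/\pi-o(1))\kappa$ & \eqref{eq:slow}\\
Any algorithm compatible with the $\pi/2$ rule & $\Theta(\kappa^{0.7348\ldots})$ & Theorem \ref{thm:mix}\\
Any decentralized algorithm & $(1+o(1))\frac14\sqrt{e\kappa\ln\kappa}$ & Theorems \ref{thm:lower} and \ref{thm:sharp}\\
\hline
\end{tabular}
\end{table}

\subsection{Small drop-tail buffers}
Here a source can take $\kappa_j=\max(1,\varepsilon_jB)$, whatever its route. Suppose that a large response time $\tau$ is required. To leading order, a generalized TCP then limits the buffer to $\pi\tau/(2\varepsilon)$ packets. An optimal algorithm with the same equilibrium allows $8\tau^2/(e\varepsilon\ln\tau)$ packets, and no decentralized algorithm allows more.

\subsection{Intermediate drop-tail buffers}
The response function of Reno is $W(q)=\sqrt{2(1-q)/q}$. Its static loop gain is $N(w^2+2)/4$ for a window $w$ and $N$ bottlenecks. By \eqref{eq:slow}, on one link a stable generalized TCP with this equilibrium needs at least order $w^2$ RTTs. Given upper bounds $w$ and $N$, Theorem \ref{thm:avg} stabilizes the same equilibrium on every topology in $O(w\sqrt{N\ln(Nw)})$ RTTs. For bounded $N$, this is within a factor $O(\sqrt{\ln w})$ of Reno's own time scale $1/a\approx w/2$.

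The constants in Theorem \ref{thm:avg} are conservative, and it improves on \eqref{eq:slow} only for large gains. At $\kappa=10^4$ it gives a response time below $2300$, while \eqref{eq:slow} exceeds $6300$. At $\kappa=10^6$ the figures are $26\,000$ and $630\,000$.

It is observed in \cite{PR} that the sufficient condition for this regime requires the sources to learn $N$. In the model \eqref{eq:net}, no choice of time-invariant dynamics avoids this.

\begin{corollary}
With intermediate buffers, no algorithm of the form \eqref{eq:src} whose $H_T$ is independent of the number of bottlenecks is locally stable on all networks.
\end{corollary}
\begin{IEEEproof}
Replace the link of a test network by $N$ identical links in series, keeping the route loss equal to $q$. Section III applies with $b=N(1-q)/q$. Lemma \ref{lem:phase} with $r=0$, followed by Lemma \ref{lem:schwarz}, gives
\[
\varepsilon N\frac{1-q}{q}\,e^{-Tx}|H_T(x)|\le\sinh^{-2}(Tx/2)\qquad(x>0).
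\]
If this held for every $N$, then $H_T$ would vanish, contrary to $H_T(0)=1$.
\end{IEEEproof}

The example can be given a routing matrix of full row rank. Add to each link a one-hop flow with a vanishing share of the traffic, and the unstable root persists by Hurwitz's theorem. The example does rely on the fact that \eqref{eq:net} keeps dropped packets in the downstream loads.

\section{Contributions}
We determined the optimal local response time \eqref{eq:main} of causal, time-invariant, decentralized TCP algorithms, over all topologies and RTTs with static loop gain at most $\kappa$. It is close to the square root of the time that a generalized TCP needs. A weighted average of past losses attains the optimal order, and a finite chain of filters attains the leading constant. Neither changes the equilibrium. We also determined the exact exponent of the response time when the algorithm must coexist with all generalized TCP flows below a given gain.

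\subsection{Avenues for further research}
Our analysis concerns small perturbations of a fluid model, and says nothing about convergence from distant initial states. The sources observe the loss probability exactly, so the effect of estimating it from individual drops remains to be studied. We have not bounded the number of filters in Theorem \ref{thm:sharp}. The lower bounds use arbitrarily large ratios between RTTs, and they do not cover time-varying algorithms. The best response time with a fixed number of state variables, or with a bounded spread of RTTs, would be useful to know.

\appendix[Proof of Lemma \ref{lem:bessel}]
Let $\varrho$ be a smooth probability density supported in $(1,1+\gamma)$. Define
\[
\Lambda^0_\nu(z)=\frac{I_{-\nu}(z/2)}{I_\nu(z/2)}-1=\frac{2\sin\pi\nu}{\pi}\,\frac{K_\nu(z/2)}{I_\nu(z/2)},\qquad
\Lambda_\nu(z)=\int\varrho(t)\Lambda_\nu^0(tz)\,dt .
\]
For $\nu>-1$ the zeros of $I_\nu$ lie on the imaginary axis \cite{Watson}. So both functions are analytic on $\C_0$, and both are positive on the positive axis.

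\emph{Part 1.} For $\zeta\in\C_0$, put
\[
y(t)=t^\nu\bigl[I_\nu(\zeta)I_{-\nu}(\zeta t)-I_{-\nu}(\zeta)I_\nu(\zeta t)\bigr].
\]
This function solves $(t^{1-2\nu}y')'=\zeta^2t^{1-2\nu}y$ and vanishes at $t=1$. It is not identically zero, since $I_{\nu}$ and $I_{-\nu}$ are independent. As $t\to0$, the power series give
\[
y\to\frac{(\zeta/2)^{-\nu}I_\nu(\zeta)}{\Gamma(1-\nu)},\qquad
t^{1-2\nu}y'\to-\frac{2\nu(\zeta/2)^\nu I_{-\nu}(\zeta)}{\Gamma(1+\nu)} .
\]
Multiply the equation by $\bar y$ and integrate by parts over $(0,1)$. This shows that $\zeta^{2\nu}I_{-\nu}(\zeta)/I_\nu(\zeta)$ is a positive multiple of
\[
\int_0^1t^{1-2\nu}|y'|^2\,dt+\zeta^2\int_0^1t^{1-2\nu}|y|^2\,dt .
\]
For $0\le\arg\zeta<\pi/2$, this number is nonzero and has argument in $[0,2\arg\zeta]$. So part 1 holds for $\Lambda_\nu^0$. The sector is convex, has opening less than $\pi$, and is the same for $tz$ as for $z$. So part 1 also holds for $\Lambda_\nu$.

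\emph{Part 2.} By part 1 and conjugation, $|\arg(1+\Lambda_\nu^0)|<\pi$ on $\C_0$. Also $\Lambda^0_\nu(x)=O(e^{-x})$ as $x\to+\infty$. Lemma \ref{lem:schwarz} gives $|\Lambda_\nu^0(z)|\le\sinh^{-2}(\Re z/2)$. Hence
\[
|\Lambda_\nu^0(z+u)|\le e^{-\Re z}\sinh^{-2}(u/2)\qquad(u>0).
\]
It follows that $Q_\nu(z)=\frac12\int_0^\infty u^2\Lambda_\nu^0(z+u)\,du$ is bounded by an absolute constant times $e^{-\Re z}$. Since $Q_\nu'''=-\Lambda_\nu^0$, three integrations by parts give
\begin{equation}\label{eq:ibp}
\Lambda_\nu(z)=z^{-3}\int\varrho'''(t)\,Q_\nu(tz)\,dt .
\end{equation}
This proves part 2.

\emph{Part 4.} The functions $\zeta^\nu K_\nu(\zeta)$ and $\zeta^{-\nu}I_\nu(\zeta)$ are jointly continuous on the compact set $\frac12\le\nu\le1$, $|\zeta|\le1$, $\Re\zeta\ge0$. The second has no zeros there. At $(\nu,\zeta)=(1,0)$ their values are $1$ and $\frac12$. Since $\sin\pi\nu\sim\pi\delta$, we get $\Lambda_\nu^0(x)\sim16\delta x^{-2\nu}$ as $(\delta,x)\to0$. Averaging over $t\le1+\gamma$ gives part 4.

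\emph{Part 3.} The same compactness gives $|\Lambda^0_\nu(z)|\le C\delta|z|^{-2\nu}$ for $|z|\le2$, with an absolute constant $C$. So $|z^2\Lambda_\nu(z)|\le C\delta$ for $|z|\le1$. For $|z|\ge R$, part 2 gives $|z^2\Lambda_\nu(z)|\le C_\gamma/R$.

It remains to treat $1\le|z|\le R$ for fixed $R$. For each $u>0$, the ratio $K_\nu/I_\nu$ at $(z+u)/2$ is bounded uniformly over $\frac12\le\nu\le1$ and over $z\in\C_0$ with $|z|\le2R$. So $\Lambda_\nu^0(z+u)\to0$ uniformly in such $z$ as $\delta\to0$. By dominated convergence, with majorant $u^2\sinh^{-2}(u/2)$, the same holds for $Q_\nu(z)$. By \eqref{eq:ibp}, $z^2\Lambda_\nu(z)\to0$ uniformly on $1\le|z|\le R$. Letting $R\to\infty$ completes the proof.

\end{document}
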